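\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, mathtools, cite}
\usepackage[T1]{fontenc}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calS}{\mathcal S}
\newcommand{\calM}{\mathcal M}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calI}{\mathcal I}
\newcommand{\calP}{\mathcal P}
\newcommand{\prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\At}{\widetilde A}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\caus}{\mathrm c}
\newcommand{\ncaus}{\mathrm{nc}}
\newcommand{\nost}{\textnormal{-}}
\newcommand{\myqed}{\hfill$\blacktriangle$}
\newcommand{\defeq}{\coloneqq}

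\begin{document}

\title{Second-Order Limits of Variable-Length Feedback Codes With Non-Causal State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable-length feedback codes are studied for finite memoryless channels of
capacity $C>0$ whose i.i.d.\ states are known to the encoder non-causally.
It is determined how far the logarithm of the code size can exceed
$C\ell/(1-\epsilon)$ as the average length $\ell$ grows, the error probability
$\epsilon$ being fixed. For $0<\epsilon<1$, the excess is an explicit multiple
of $\sqrt{\ell}$, up to $O(\ell^{1/4})$. For $\epsilon=0$, provided that
error-free communication is possible, it is $\kappa\ell^{1/4}+o(\ell^{1/4})$,
where $\kappa$ is the mean value of a variance control problem whose payoff
function is a Brownian path. The constant $\kappa$ is positive exactly when the
states contribute unequally to capacity and the capacity-achieving distributions
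do not all have the same information variance. On such channels, zero-error
codes of every sufficiently large average length have rates strictly above the
Shannon capacity. The results hold whether the decoder knows the states
non-causally, causally, or not at all. They sharpen the first-order theorems of
Kova\v{c}evi\'c, Wang, and Tan, and correct a converse bound used in that work.
\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{eedback} allows a communication system to adapt the duration
of a transmission to the behavior of the channel. On a discrete memoryless
channel (DMC) of capacity $C$, this removes the square-root penalty of
fixed-length coding: a variable-length feedback (VLF) code with average length
$\ell$ and error probability $\epsilon\in(0,1)$ can carry
$C\ell/(1-\epsilon)+O(\log\ell)$ nats, and no more \cite{ppv}. For DMCs with
finite Burnashev exponent, even the logarithmic term is now known \cite{yavas}.

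Kova\v{c}evi\'c, Wang, and Tan \cite{kwt} developed the first-order theory of VLF
codes for channels with random states. They characterized the channels on which
error-free communication is possible, and showed that zero-error codes then
approach the Shannon capacity. Their model has a feature that a DMC lacks. An
encoder with non-causal state information can make the stopping time depend on
states that have not yet occurred. The states met during a transmission may then
be better, on average, than typical states. We determine, to leading order, how
much can be gained in this way.

\subsection{The Model, Definitions, and Notation}

The channel $W(y|x,s)$ has finite input, output, and state alphabets
$\calX,\calY,\calS$. The states $S^\infty=(S_1,S_2,\ldots)$ are i.i.d.\ with a
strictly positive law $Q$, and each output letter has positive probability for
some pair $(x,s)$. Logarithms are natural, except in the examples. The letter $K$
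stands for constants that depend only on the channel, and $\Ot(\cdot)$ hides
powers of the logarithm.

The encoder knows $S^\infty$. As in \cite{kwt}, we write $(\ncaus,\nost)$,
$(\ncaus,\caus)$, or $(\ncaus,\ncaus)$ according to whether the decoder's
observation at time $t$ is $Y^t$, $(Y^t,S^t)$, or $(Y^t,S^\infty)$. In the last
two cases \emph{we append the state to the output}, discard the pairs that cannot
occur, and call the resulting channel $W$. Then $(\ncaus,\caus)$ becomes an
instance of $(\ncaus,\nost)$.

\begin{definition}
An $(\ell,|\calM|,\epsilon)$ VLF code for a message $M$, uniform on $\calM$ and
independent of the states, specifies each input $X_t$ as a function of
$(M,Y^{t-1},S^\infty)$. It also specifies a stopping time $\tau\geq1$ of the
decoder's observations and a decision $\widehat M$ made at time $\tau$, with
$\E\tau\leq\ell$ and $\prob[\widehat M\neq M]\leq\epsilon$. It has
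\emph{bounded length} if $\tau$ is bounded. The largest possible $|\calM|$ is
denoted by $M^*(\ell,\epsilon)$.
\myqed
\end{definition}

In all three cases the Shannon capacity is \cite{gp,mw}
\begin{equation}
\label{eq:C}
 C=\max_{P_{UX|S}}\big(I(U;Y)-I(U;S)\big),
\end{equation}
and we assume throughout that $C>0$. By \cite[Thm 2]{kwt}, zero-error VLF codes
of positive rate exist if and only if
\begin{equation}
\label{eq:pos}
 \exists y\in\calY\quad\forall s\in\calS\quad\exists x\in\calX\qquad W(y|x,s)=0 .
\end{equation}
For a maximizer in \eqref{eq:C}, put
\begin{equation*}
 \imath\defeq\log\frac{P_{Y|U}(Y|U)}{P_Y(Y)}-\log\frac{P_{S|U}(S|U)}{Q(S)} .
\end{equation*}
Lemma \ref{lem:dual} will show that $c(s)\defeq\E[\imath|S=s]$ is the same for all
maximizers. If the decoder knows the states, $c(s)$ is the capacity of the channel
in state $s$. Let
\begin{gather*}
 \sigma^2\defeq\Var c(S),\\
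 V_-\defeq\min\E\Var(\imath|S),\qquad V_+\defeq\max\E\Var(\imath|S),
\end{gather*}
where the extrema are over the maximizers in \eqref{eq:C}.

\begin{definition}
\label{def:kappa}
A continuous martingale $(Z_u)_{0\leq u\leq1}$ with $Z_0=0$ is \emph{admissible}
if its quadratic variation satisfies
$V_-\leq\mathrm d\langle Z\rangle_u/\mathrm du\leq V_+$. For a continuous function
$f$ of at most linear growth, let $\calG(f)\defeq\sup\E f(Z_1)$, the supremum being
over all admissible martingales. With $B$ a standard two-sided Brownian motion,
define
\begin{equation}
\label{eq:kappa}
 \kappa\defeq\frac{\sigma}{\sqrt C}\,\E\,\calG(B).
\end{equation}
Thus the martingale is chosen after the entire path $B$ has been revealed.
\myqed
\end{definition}

The functional $\calG$ is Peng's $G$-normal expectation \cite{peng,dns}. It is
Lipschitz in the norm $\|f\|_*\defeq\sup_z|f(z)|/(1+|z|)$. Since $\|B\|_*$ has
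finite moments, $\kappa$ is finite.

\subsection{Main Results and Outline}

Section \ref{sec:converse} derives a converse bound that allows for stopping
times that anticipate the states, and Section \ref{sec:scheme} describes a
coding scheme. In Section \ref{sec:eps} they are combined to prove that, for
$0<\epsilon<1$,
\begin{equation}
\label{eq:maineps}
 \log M^*(\ell,\epsilon)=\frac{C\ell}{1-\epsilon}
 +\frac{\sigma\,\psi(\epsilon)}{(1-\epsilon)^{3/2}}\sqrt\ell+O(\ell^{1/4})
\end{equation}
(Theorem \ref{thm:eps}). Here $\psi(\epsilon)$ is the standard normal density
evaluated at its $\epsilon$-quantile.

Our main result is Theorem \ref{thm:zero} in Section \ref{sec:zero}. It states
that, under \eqref{eq:pos},
\begin{equation}
\label{eq:mainzero}
 \log M^*(\ell,0)=C\ell+\kappa\,\ell^{1/4}+o(\ell^{1/4}),
\end{equation}
and that $\kappa>0$ if and only if $\sigma>0$ and $V_-<V_+$. The last condition
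requires \eqref{eq:C} to have more than one maximizer. Section \ref{sec:bl}
treats bounded-length codes and gives a two-state channel with $\kappa>0$.
Remarks \ref{rem:eps} and \ref{rem:zero} explain how the two expansions bear on
\cite{kwt}.

\section{A Converse Bound}
\label{sec:converse}

We first put \eqref{eq:C} in dual form. Let $\calP$ be the set of distributions
$\nu$ on $\calS\times\calX$. Write $\nu_S$ for the state marginal and $\nu W$ for
the induced output law. An \emph{ensemble} is a probability measure $\mu$ on
$\calP$ whose mean $\bar\nu$ satisfies $\bar\nu_S=Q$. Drawing $U$ from $\mu$ and
then $(S,X)$ from $U$ gives a candidate in \eqref{eq:C}. Conversely, each
auxiliary variable gives the ensemble of its posteriors $P_{SX|U}$. An ensemble
attaining $C$ is called \emph{optimal}. By Carath\'eodory's theorem, any ensemble
can be replaced by a finitely supported one without changing the integrals of
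finitely many continuous functions.

For a function $h(s,x,y)$, let $\|h\|_{s,x}$ be the maximum of $|h(s,x,y)|$ over
the $y$ with $W(y|x,s)>0$. Part (b) of the next lemma is an optimality condition
of the kind used in \cite{scarlett}.

\begin{lemma}
\label{lem:dual}
There exist a strictly positive law $R$ on $\calY$ and a function $c$ with
$\sum_sQ(s)c(s)=C$ such that, for all $\nu\in\calP$,
\begin{equation*}
 d(\nu)\defeq\sum_s\nu_S(s)c(s)+D(\nu_S\|Q)-D(\nu W\|R)\geq0 .
\end{equation*}
For $\nu(s,x)W(y|x,s)>0$, put
\begin{equation*}
 \xi_\nu(s,x,y)\defeq\log\frac{\nu W(y)}{R(y)}
 -\sum_{y'}W(y'|x,s)\log\frac{\nu W(y')}{R(y')},
\end{equation*}
and let $V(\nu)\defeq\sum_{s,x,y}\nu(s,x)W(y|x,s)\xi_\nu(s,x,y)^2$. Then:
\begin{itemize}
\item[(a)] An ensemble $\mu$ is optimal if and only if $\bar\nu W=R$ and $d=0$
$\mu$-almost everywhere.
\item[(b)] If $d(\nu)=0$ and $\nu(s,x)W(y|x,s)>0$, then
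\begin{equation*}
 \log\frac{\nu W(y)}{R(y)}-\log\frac{\nu_S(s)}{Q(s)}=c(s)+\xi_\nu(s,x,y).
\end{equation*}
\item[(c)] $V$ is continuous, and $\sum_{s,x}\nu(s,x)\|\xi_\nu\|_{s,x}^4\leq K$.
\item[(d)] For each $\eta>0$ there is a $K_\eta$ such that, whenever
$0\leq\lambda\leq1$ and $\lambda\nu'\leq\nu$,
\begin{multline*}
 \sum_{s,x}\lambda\nu'(s,x)\|\xi_{\nu'}-\xi_\nu\|_{s,x}^2\\
 \leq\eta+K_\eta\big(d(\nu)+\lambda d(\nu')\big).
\end{multline*}
\end{itemize}
Terms of zero weight are omitted from all sums.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:dual}.
\end{IEEEproof}

By (a) and (b), this $c$ is the function defined in the Introduction, and $V_\pm$
are the extrema of $\int V\mathrm d\mu$ over the compact set of optimal ensembles.
Define
\begin{equation*}
 A(t)\defeq\sum_{i=1}^tc(S_i),\qquad\At(t)\defeq A(t)-Ct .
\end{equation*}
We extend the centered walk $\At$ to $t\geq0$ by linear interpolation, and by zero
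to $t<0$.

\begin{lemma}
\label{lem:max}
Let $t_0\geq0$ be an integer and $w\geq1$. Every random variable $\theta$ with
$\E|\theta-t_0|\leq w$, however it depends on the states, satisfies
$\|\At(\theta)-\At(t_0)\|_{L^{6/5}}\leq K\sqrt w$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:walk}.
\end{IEEEproof}

Now fix a VLF code, and let the encoder and the channel run on after $\tau$. In
the rest of the paper,
\begin{equation*}
 k\defeq\log|\calM|,\qquad n\defeq\lceil k/C\rceil,\qquad F\defeq\{\widehat M=M\},
\end{equation*}
and $\calF_t$ is the $\sigma$-field generated by $(M,S^\infty,Y^t)$.

In the case $(\ncaus,\nost)$, let $\mathsf O\defeq Y^\tau$ be the decoder's final
observation, and let $U_t\defeq(M,Y^{(t-1)\wedge\tau},S_{t+1}^\infty)$. Let
$\Lambda$ be the reference law under which $(M,S^\infty)$ is distributed as usual
and the outputs are i.i.d.\ with law $R$, independently of $(M,S^\infty)$. In the
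case $(\ncaus,\ncaus)$, add $S^\infty$ to both $\mathsf O$ and $U_t$, and under
$\Lambda$ draw each $Y_t$ from $R$ conditioned on its state coordinate being
$S_t$. In either case, $U_t$ determines whether $\tau\geq t$. Under $\Lambda$, the
outputs are i.i.d.\ with law $R$ and $M$ is independent of $\mathsf O$, so
$\Lambda[F]\leq e^{-k}$. (If $\tau=\infty$, which $\Lambda$ may allow, $F$ does
not occur.)

For an event $E$ of positive probability, let $\nu_t^E$ be the conditional law of
$(S_t,X_t)$ given $U_t$ and $E$, and put
$\xi_t^E(\cdot)\defeq\xi_{\nu_t^E}(S_t,X_t,\cdot)$. The superscript is dropped when
$E$ is the sure event. The next lemma combines the auxiliary variable of
\cite{gp,mw} with conditioning on an event, as in the change-of-measure converses
of \cite{tw}.

\begin{lemma}
\label{lem:conv}
Every VLF code has the following properties.
\begin{itemize}
\item[(a)] Let $h_t(\cdot)$ be $\calF_{t-1}$-measurable functions with mean zero
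under $W(\cdot|X_t,S_t)$, and let $\|h_t\|$ be the maximum of $|h_t|$ on the
support of that law. For every event $E$,
\begin{equation*}
 \Big|\E\Big[\ind_E\sum_{t\leq\tau}h_t(Y_t)\Big]\Big|^2
 \leq\E\Big[\ind_E\sum_{t\leq\tau}\|h_t\|^2\Big],
\end{equation*}
whenever the right-hand side is finite.
\item[(b)] $D(\prob_{M\mathsf O}\|\Lambda_{M\mathsf O})\leq\E A(\tau)$.
Consequently,
\begin{equation}
\label{eq:fano}
 \prob[F]\,k\leq C\,\E\tau+\E\At(\tau)+\log2,
\end{equation}
and the term $\log2$ can be omitted if $\prob[F]=1$.
\item[(c)] For every $E\subseteq F$ of positive probability,
\begin{multline}
\label{eq:cond}
 \E\Big[\ind_E\Big(k-A(\tau)+\sum_{t\leq\tau}d(\nu_t^E)\Big)\Big]\\
 \leq1+\E\Big[\ind_E\sum_{t\leq\tau}\xi_t^E(Y_t)\Big]\leq K\sqrt{\E\tau}.
\end{multline}
\item[(d)] If $\E\tau\leq n\,\prob[F]$, then $\E|\tau-n\ind_F|\leq K\sqrt n$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
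Write $p\defeq\prob[E]>0$, and let $\prob'$ and $\E'$ refer to conditioning on
$E$. Put $\delta_t\defeq D\big(\prob'_{Y_t|\calF_{t-1}}\|W(\cdot|X_t,S_t)\big)$.
The chain rule gives $\sum_t\E'\delta_t\leq D(\prob'\|\prob)=\log\frac1p$.

\emph{(a)} By Pinsker's inequality,
$|\E'[h_t(Y_t)|\calF_{t-1}]|\leq\|h_t\|\sqrt{2\delta_t}$. Sum over $t\leq\tau$,
apply the Cauchy--Schwarz inequality, multiply by $p$, and use
$2p\log\frac1p\leq1$.

\emph{(b), (c)} Let $\rho_t\defeq\prob'_{Y_t|U_t}$. In the case $(\ncaus,\nost)$,
let $\Psi_t$ be the divergence between the laws of
$(M,Y^{t\wedge\tau},S_{t+1}^\infty)$ under $\prob'$ and $\Lambda$. Then
$\Psi_0\leq\log\frac1p$, and
\begin{align*}
 \Psi_{t-1}&=D(\prob'_{U_t}\|\Lambda_{U_t})+\E'D(\nu^E_{t,S}\|Q),\\
 \Psi_t&=D(\prob'_{U_t}\|\Lambda_{U_t})+\E'\big[\ind_{\tau\geq t}D(\rho_t\|R)\big].
\end{align*}
These quantities are finite by induction, and hence
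\begin{equation}
\label{eq:step}
 \Psi_t-\Psi_{t-1}\leq\E'\big[\ind_{\tau\geq t}
 \big(D(\rho_t\|R)-D(\nu^E_{t,S}\|Q)\big)\big].
\end{equation}
In the case $(\ncaus,\ncaus)$, define $\Psi_t$ with $S^\infty$ in place of
$S_{t+1}^\infty$. Then $\nu^E_{t,S}$ is the point mass at $S_t$, and
\eqref{eq:step} holds with equality by the chain rule. In both cases
$D(\prob'_{M\mathsf O}\|\Lambda_{M\mathsf O})\leq\liminf_t\Psi_t$, by data
processing and the continuity of divergence along increasing $\sigma$-fields.

The definition of $\xi$ gives
\begin{equation*}
 D(\rho_t\|R)=D(\nu_t^EW\|R)+D(\rho_t\|\nu_t^EW)+\E'[\xi_t^E(Y_t)|U_t],
\end{equation*}
and $\E'D(\rho_t\|\nu_t^EW)\leq\E'\delta_t$ by convexity. We sum \eqref{eq:step}
over $t$, using the definition of $d$ and the fact that $U_t$ determines
$\ind_{\tau\geq t}$. The result is
\begin{multline}
\label{eq:master}
 D(\prob'_{M\mathsf O}\|\Lambda_{M\mathsf O})+\E'\sum_{t\leq\tau}d(\nu_t^E)\\
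 \leq\E'A(\tau)+\E'\sum_{t\leq\tau}\xi_t^E(Y_t)+2\log\frac1p .
\end{multline}
For the sure event, the last two terms vanish: the sum is the limit of a
martingale that is bounded in $L^2$, by Lemma \ref{lem:dual}(c). This proves the
first claim in (b). Data processing through $\ind_F$ then gives \eqref{eq:fano}.

If $E\subseteq F$, the divergence in \eqref{eq:master} is at least $k$.
Multiplication by $p$ gives the first inequality in \eqref{eq:cond}. The second
follows from (a) and Lemma \ref{lem:dual}(c).

\emph{(d)} On $E=F\cap\{\tau\leq n\}$ we have
$k-A(\tau)\geq C(n-\tau)-C-\max_{t\leq n}|\At(t)|$. By (c) and Doob's inequality,
$\E(n\ind_F-\tau)^+\leq K\sqrt n$. By the hypothesis, $\E(\tau-n\ind_F)^+$ is no
larger.
\end{IEEEproof}

\section{A Coding Scheme}
\label{sec:scheme}

The scheme below ends almost exactly when the accumulated information density
reaches $k$, and it lets the encoder choose the variance of that density. It uses
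the codebooks of \cite{gp}, blocks of decreasing length as in list reduction
\cite{ahlswede}, and error-free signaling by means of an avoidable output
\cite{burnashev,kwt}. We allow common randomness for now and remove it later.

Fix an integer $J\geq1$, let $n\to\infty$, and put $\Delta\defeq\lceil\log^3n\rceil$.
An event is \emph{negligible} if its probability decays faster than every power of
$n$. A state sequence is \emph{regular} if, in every interval
$\calI\subseteq[1,2n]$, the number of occurrences of each $s$ is within
$\sqrt{|\calI|}\log n$ of $|\calI|Q(s)$. By Hoeffding's inequality, irregularity is
negligible.

\emph{Control bits.}
Since $C>0$, the output depends on the input in some state. So there are a letter
$y^*$ and maps $\varphi_0,\varphi_1:\calS\to\calX$ such that
$q_i\defeq\sum_sQ(s)W(y^*|\varphi_i(s),s)$ satisfy $q_0<q_1$. Under \eqref{eq:pos}
we take $q_0=0$. To send a bit $\beta$, the encoder uses $\varphi_\beta$ for
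$\Delta$ slots and then $\varphi_{1-\beta}$ for $\Delta$ slots. The decoder
compares the numbers of occurrences of $y^*$ in the two halves, and declares an
erasure if they are equal. Given regular states, the bit is erased or wrong with
probability $e^{-\Omega(\Delta)}$, wherever in $[1,2n]$ it is sent. If $q_0=0$, it
is never wrong. Integers are sent by control bits in a self-delimiting code of
logarithmic length.

\emph{Data blocks.}
Fix finitely supported optimal ensembles $\mu_\pm$ attaining $V_\pm$. A
\emph{mode} is an ensemble $\mu=\alpha\mu_++(1-\alpha)\mu_-$ with
$\alpha\in\{0,\frac1n,\ldots,1\}$. It is optimal, and its variance
$\int V\mathrm d\mu$ is $\alpha V_++(1-\alpha)V_-$.

A block begins with a header, sent by control bits, that announces a length $b$
and a mode $\mu$. Each message $m$ has fresh independent codewords
$u^b(m,i)\sim\mu^{\otimes b}$, $i\geq1$, whose letters are elements of $\calP$. Let
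$s^b$ be the states in the next $b$ slots. The encoder draws a joint type
$\mathsf T$, distributed as the joint type of $(U^b,s^b)$ when
$U^b\sim P_{U|S}^{\otimes b}(\cdot|s^b)$. It finds the first index $i^*$ for which
$(u^b(M,i^*),s^b)$ has type $\mathsf T$. The selected word $u^b$ is uniform on its
conditional type class, so its law is exactly $P_{U|S}^{\otimes b}(\cdot|s^b)$.
The encoder sends $X_t\sim u_t(\cdot|s_t)$ in the $b$ data slots, and then sends
$a\defeq\lceil\log i^*\rceil$ by control bits.

By Lemma \ref{lem:dual}(b), the information density in a data slot is
\begin{equation*}
 \imath_t=c(S_t)+\xi_{u_t}(S_t,X_t,Y_t).
\end{equation*}
We call the second summand the \emph{noise}. Given the states and the earlier
blocks, the noise terms of a block are independent, bounded, and centered. Fix
$K_0$ with $|\imath_t|\leq K_0$. Let $\Sigma$ be the sum of $\imath_t$ over the
data slots used so far. The encoder knows $\Sigma$ through feedback.

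\emph{The protocol.}
\begin{enumerate}
\item Send $J$ blocks of length $\lfloor(n-n^{2/3})/J\rfloor$. Each mode may
depend on $S^\infty$ and on the noise in the earlier blocks.
\item While $r\defeq k-\Sigma>K_0\Delta$, send a block of length
$\lfloor r/K_0\rfloor$ in mode $\mu_-$. Then send a header with $b=0$.
\item Give each message $m$ a score, equal to the product over all blocks of
\begin{equation*}
 e^{-a}\sum_{i\leq e^a}\ \prod_{t}\frac{u_t(m,i)W(Y_t)}{R(Y_t)} .
\end{equation*}
Both parties order the messages by decreasing score, with a fixed rule for ties.
The encoder sends the rank of $M$ by control bits, and the decoder stops.
\end{enumerate}
After an erasure, both parties idle until time $2n$. Suppose that the decoder has
not stopped by time $2n$. In the \emph{truncated version}, it stops then. In the
\emph{zero-error version}, which assumes \eqref{eq:pos}, the message is sent again
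bit by bit, using control bits with $\Delta=1$ and repeating each until it is not
erased. This version never makes an error.

\begin{lemma}
\label{lem:scheme}
Let $N$ be the total noise in all data slots, and $N_1$ the total noise in
Phase 1. For every rule for choosing the modes, and outside a negligible event,
the protocol ends correctly before time $2n$ and $N-N_1=\Ot(n^{1/3})$. Moreover,
$\E[N|M,S^\infty]=0$, $\E N^2\leq Kn$, and
\begin{equation}
\label{eq:scheme}
 \E|A(\tau)+N-k|=\Ot(1),\qquad\E|\tau-n|=O(\sqrt n).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The variable $N$ is a sum of at most $2n$ bounded martingale differences, even
given $(M,S^\infty)$. This gives its two moments. The next two paragraphs hold
outside a negligible event.

By regularity and Hoeffding's inequality, a block of length $b\geq\Delta$
increases $\Sigma$ by $Cb+O(\sqrt b\log n)\geq Cb/2$. So Phase 1 ends with
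$0<r=O(n^{2/3})$. Each block of Phase 2 keeps $r$ non-negative and reduces it by a
constant factor. This phase therefore has $O(\log n)$ blocks and $O(n^{2/3})$ data
slots. Its noise is $\Ot(n^{1/3})$, and it ends with
$0\leq k-\Sigma\leq K_0\Delta$.

In a block, put $\jmath\defeq\sum_t\log\big(u_{t,S}(s_t)/Q(s_t)\big)$, which is a
function of $\mathsf T$. A random codeword has joint type $\mathsf T$ with $s^b$
with probability $\prob[\mathsf T|s^b]e^{-\jmath}$. Hence $\E[i^*e^{-\jmath}]$ is at
most the number of joint types, which is polynomial in $n$. Markov's inequality
gives $a\leq\jmath+\Delta+1$. The score of $M$ is therefore at least
$\exp(\Sigma-\Ot(1))=\exp(k-\Ot(1))$. The codewords of the other messages do not
affect Phases 1 and 2. Since $\bar\nu W=R$ in every mode, each other score has
conditional mean at most one. Their sum is thus at most $e^{k+\Delta}$, and the
rank of $M$ is at most $\exp(\Ot(1))$. It follows that the control bits occupy
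$\Ot(1)$ slots in total. Consequently $\tau<2n$ and
$A(\tau)+N=\Sigma+\Ot(1)=k+\Ot(1)$.

Finally, $\E\tau^2=O(n^2)$. Indeed, $\tau$ is at most $2n$ plus the duration of a
retransmission started unconditionally at time $2n$, and that duration is a sum of
$O(n)$ geometric variables. By the Cauchy--Schwarz inequality, negligible events
contribute $o(1)$ to \eqref{eq:scheme}. This proves the first estimate. The second
follows from $C(\tau-n)=A(\tau)-k-\At(\tau)+O(1)$ and Doob's inequality on
$[0,2n]$.
\end{IEEEproof}

\section{Non-Vanishing Error Probability}
\label{sec:eps}

For fixed-length codes without feedback, achievable second-order rates with
non-causal state information were obtained in \cite{wkt,scarlett,lili}, and the
case of states known at both ends was solved in \cite{tt}. In those results,
fluctuations of the states cause a loss when $\epsilon<1/2$. Here they cause a
gain. The encoder gives up on the least favorable state sequences, an idea taken
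from the work of Kostina, Polyanskiy, and Verd\'u on variable-length source and
source--channel coding \cite{kpv1,kpv2}, where the function $\psi$ also appears.

\begin{theorem}
\label{thm:eps}
Let $C>0$ and $0<\epsilon<1$. In each of the cases $(\ncaus,\nost)$,
$(\ncaus,\caus)$, $(\ncaus,\ncaus)$, the expansion \eqref{eq:maineps} holds, and it
is attained by bounded-length codes.
\end{theorem}
\begin{IEEEproof}
It suffices to prove that the supremum of $(1-\epsilon)k-C\E\tau$, over codes with
$e^k$ messages and error probability at most $\epsilon$, equals
\begin{equation}
\label{eq:gain}
 \sigma\psi(\epsilon)\sqrt n+O(n^{1/4}).
\end{equation}
Solving for $k$ then gives \eqref{eq:maineps}.

By the Berry--Esseen and Hoeffding inequalities, the distribution functions of
$\At(n)$ and $\mathcal N(0,n\sigma^2)$ are $\Ot(1)$ apart in $L^1$, and so are
their quantile functions. Hence an event $H$ of probability
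$1-\epsilon+O(n^{-1/2})$ satisfies
\begin{equation}
\label{eq:quant}
 \E[\At(n)\ind_H]\leq\sigma\psi(\epsilon)\sqrt n+\Ot(1).
\end{equation}
Equality holds, up to $\Ot(1)$, if $H$ collects the largest values of $\At(n)$.

\emph{Converse.}
We may assume $\E\tau\leq(1-\epsilon)n$, as otherwise $(1-\epsilon)k-C\E\tau<0$.
Lemma \ref{lem:conv}(d) gives $\E|\tau-n\ind_F|=O(\sqrt n)$, and therefore
$\prob[F]=1-\epsilon+O(n^{-1/2})$. Apply Lemma \ref{lem:max} to
$\tau\ind_F+n\ind_{F^c}$ with $t_0=n$, and to $\tau\ind_{F^c}$ with $t_0=0$. This
gives $\E\At(\tau)=\E[\At(n)\ind_F]+O(n^{1/4})$. Now use \eqref{eq:fano} and
\eqref{eq:quant}.

\emph{Achievability.}
Order the values of $(\At(n),M)$ lexicographically. Each has probability at most
$e^{-k}$, so there is an upper segment $H$ with
$1-\epsilon+\frac1n\leq\prob[H]\leq1-\epsilon+\frac2n$. The encoder first sends
$\ind_H$ as a control bit. Outside $H$ the transmission ends there. On $H$ it
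continues with the truncated protocol, with $J=1$ and mode $\mu_-$. One extra
control bit does not affect Lemma \ref{lem:scheme}. That lemma and Lemma
\ref{lem:max} give
\begin{align*}
 C\E\tau&=\E\big[(k-N-\At(\tau))\ind_H\big]+\Ot(1)\\
 &=(1-\epsilon)k-\E[\At(n)\ind_H]+O(n^{1/4}),
\end{align*}
which attains \eqref{eq:gain}. Fix a realization of all the auxiliary randomness
for which $\E\tau+n^3\prob[H\cap F^c]$ is at most its average. The resulting code
has $\tau\leq2n$, its average length has grown by at most $o(1)$, and
$\prob[H\cap F^c]=O(n^{-2})$. Its error probability is thus at most $\epsilon$.
\end{IEEEproof}

\begin{example}
A binary memory cell is stuck with probability $p\in(0,1)$, at an equiprobable
value, and is otherwise noiseless. With $U=Y$ in \eqref{eq:C} we find, in bits,
$c=1$ for a working cell and $c=0$ for a stuck one. Thus $C=1-p$ and
$\sigma^2=p(1-p)>0$.
\myqed
\end{example}

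\begin{remark}
\label{rem:eps}
The Appendix of \cite{kwt} arrives at the bound
$(1-\epsilon)\log|\calM|\leq C\ell+O(\log\ell)$ for bounded-length codes in the
case $(\ncaus,\nost)$. By Theorem \ref{thm:eps}, this bound fails whenever
$\sigma>0$. Its derivation treats the law of the states as unchanged by
conditioning on the transmission still being in progress, and so misses the term
$\E\At(\tau)$ in \eqref{eq:fano}. The conclusion drawn from it,
\cite[Thm 1]{kwt}, is nevertheless correct: \eqref{eq:fano} and Lemma
\ref{lem:max} give $(1-\epsilon)\log|\calM|\leq C\ell+K\sqrt\ell$.
\myqed
\end{remark}

\section{Zero Error: Variable-Length Codes}
\label{sec:zero}

A zero-error encoder cannot give up on any state sequence, and it cannot change
the mean of the noise. If $V_-<V_+$, however, it can control the variance of the
noise at no cost in rate. Wagner, Shende, and Altu\u{g} \cite{wsa} introduced such
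``timid/bold'' control to reduce the error probability of fixed-length feedback
codes for DMCs. We use it for a different purpose. The noise moves the end of the
transmission within a window of order $\sqrt\ell$. Over that window, $\At$
fluctuates by order $\ell^{1/4}$, along a path that the encoder knows in advance.
The encoder can therefore steer the stopping time towards the peaks of this path.

\begin{theorem}
\label{thm:zero}
Suppose that \eqref{eq:pos} holds. In each of the cases $(\ncaus,\nost)$,
$(\ncaus,\caus)$, $(\ncaus,\ncaus)$,
\begin{equation*}
 \log M^*(\ell,0)=C\ell+\kappa\,\ell^{1/4}+o(\ell^{1/4}),
\end{equation*}
with $\kappa$ as in \eqref{eq:kappa}. Moreover,
\begin{equation}
\label{eq:kappalow}
 \kappa\geq\sigma\Bigg(\frac{\sqrt{2(V_-+V_+)}-\sqrt{V_-}-\sqrt{V_+}}
 {2\pi^{3/2}C}\Bigg)^{1/2},
\end{equation}
and $\kappa>0$ if and only if $\sigma>0$ and $V_-<V_+$.
\end{theorem}

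The proof uses the following description of the window. Put
$T_n\defeq n-\At(n)/C$ and
\begin{equation*}
 f_n(z)\defeq n^{-1/4}\big(\At(T_n-z\sqrt n/C)-\At(T_n)\big).
\end{equation*}
This random function depends only on the states. Convergence in law is denoted by
$\Rightarrow$, and function spaces carry the topology of locally uniform
convergence.

\begin{lemma}
\label{lem:local}
We have $f_n\Rightarrow f$, where $f$ is distributed as $\sigma C^{-1/2}B$.
Suppose that random times $\tau=\tau_n$ satisfy $\E|\tau-n|=O(\sqrt n)$, and that
$\big(f_n,(k-A(\tau))/\sqrt n\big)\Rightarrow(f,Z)$ along a subsequence. Then
$n^{-1/4}\E\At(\tau)\to\E f(Z)$ along that subsequence.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:walk}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:zero}]
We show that the supremum of $k-C\E\tau$ over zero-error codes with $e^k$ messages
is $(\kappa+o(1))n^{1/4}$. Solving for $k$ gives the expansion.

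\emph{Converse.}
Take a sequence of zero-error codes with $k\to\infty$. We may assume
$\E\tau\leq n$, since $\kappa\geq0$ by \eqref{eq:kappalow}, which is proved
independently below. Lemmas \ref{lem:max} and \ref{lem:conv}(b),(d) give
\begin{equation}
\label{eq:rough}
\begin{gathered}
 \E|\tau-n|=O(\sqrt n),\qquad\E|A(\tau)-k|=O(\sqrt n),\\
 0\leq\E A(\tau)-k\leq\E\At(\tau)+C=O(n^{1/4}),
\end{gathered}
\end{equation}
where we used $\E\At(n)=0$. Define the $(\calF_t)$-martingale
\begin{equation*}
 N(t)\defeq\sum_{i\leq t\wedge\tau}\xi_i(Y_i),
\end{equation*}
and let $v_t$ be the conditional variance of its $t$'th increment given
$\calF_{t-1}$. By Lemma \ref{lem:dual}(c), the increments have bounded fourth
moments, and their second moments given $U_t$ are bounded.

\emph{Step 1: conditioning hardly changes the noise.}
For an event $E$ of positive probability, put $\lambda_t\defeq\prob[E|U_t]$. Then
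$\lambda_t\nu_t^E\leq\nu_t$. By \eqref{eq:cond} and \eqref{eq:rough},
\begin{equation}
\label{eq:deficit}
 \E\sum_{t\leq\tau}\lambda_td(\nu_t^E)
 =\E\Big[\ind_E\sum_{t\leq\tau}d(\nu_t^E)\Big]=O(\sqrt n),
\end{equation}
uniformly in $E$, including the sure event. Apply Lemma \ref{lem:dual}(d) to
$(\lambda_t,\nu_t,\nu_t^E)$, sum over $t\leq\tau$, and take expectations. The
right-hand side is at most $\eta n+K_\eta O(\sqrt n)$. As $\eta$ is arbitrary,
\begin{equation}
\label{eq:stable}
 \sup_E\ \E\Big[\ind_E\sum_{t\leq\tau}\|\xi_t^E-\xi_t\|^2\Big]=o(n).
\end{equation}

\emph{Step 2: the noise determines the stopping time.}
Let $\zeta\defeq k-A(\tau)-N(\tau)$. Take $E=\{\zeta>0\}$, if this event has
positive probability, in the first inequality of \eqref{eq:cond}. Lemma
\ref{lem:conv}(a) and \eqref{eq:stable} give
\begin{equation*}
 \E\zeta^+\leq1+\E\Big[\ind_E\sum_{t\leq\tau}(\xi_t^E-\xi_t)(Y_t)\Big]=o(\sqrt n).
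\end{equation*}
Also $\E\zeta=k-\E A(\tau)=O(n^{1/4})$, so $\E|\zeta|=o(\sqrt n)$. Since
$\E(N(\tau)-N(n))^2\leq K\E(\tau-n)^+=O(\sqrt n)$, we conclude that
\begin{equation}
\label{eq:link}
 \frac{k-A(\tau)-N(n)}{\sqrt n}\to0\quad\text{in probability}.
\end{equation}

\emph{Step 3: the variance lies between $V_-$ and $V_+$.}
Fix $0\leq u<u'<1$. Let $\calI$ be the set of integers in $(un,u'n]$, and let
$\bar v$ be the average of $v_t$ over $\calI$. We claim that the distance from
$\bar v$ to $[V_-,V_+]$ tends to zero in probability. Note that
$\prob[\tau\geq u'n]\to1$, by \eqref{eq:rough}.

The code has zero error, so $I(M;\mathsf O)=k$. Lemma \ref{lem:conv}(b) then gives
$D(\prob_{\mathsf O}\|\Lambda_{\mathsf O})\leq\E A(\tau)-k=o(n)$. Consider the event
that $\tau\geq u'n$ and the type of $(Y_t)_{t\in\calI}$ is at least a fixed
distance from $R$. It is determined by $\mathsf O$ and has $\Lambda$-probability
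$e^{-\Omega(n)}$. By data processing, its $\prob$-probability tends to zero. Let
$\widehat\nu$ be the type of $(S_t,X_t)_{t\in\calI}$. By the martingale law of
large numbers, the output type differs from $\widehat\nu W$ by $o(1)$ in
probability. Thus $\widehat\nu W\to R$ and $\widehat\nu_S\to Q$ in probability.

Suppose that, for some $\eta>0$, the probability of
$E=\{\bar v>V_++\eta,\ \tau\geq u'n\}$ stays bounded away from zero along a
subsequence. Let $\mu_n$ be the law of $\nu_t^E$ given $E$, with $t$ uniform on
$\calI$. Its mean is $\E[\widehat\nu|E]$, and the integral of $d$ with respect to
$\mu_n$ tends to zero by \eqref{eq:deficit}. By Lemma \ref{lem:dual}(a), every weak
limit of $\mu_n$ is an optimal ensemble. Hence all limit points of
$\int V\mathrm d\mu_n$ lie in $[V_-,V_+]$. On the other hand, \eqref{eq:stable} and
the triangle inequality in $L^2$ give
\begin{equation*}
 \big(\E[\bar v|E]\big)^{1/2}-\Big(\int V\mathrm d\mu_n\Big)^{1/2}\to0 .
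\end{equation*}
This contradicts the definition of $E$. The event $\{\bar v<V_--\eta\}$ is treated
in the same way, and the claim follows.

\emph{Step 4: passage to the limit.}
Consider the processes $N(un)/\sqrt n$ and $\frac1n\sum_{t\leq un}v_t$,
$0\leq u\leq1$, linearly interpolated. For integers $t<t'$, Burkholder's inequality
and the moment bounds give
\begin{equation*}
 \E|N(t')-N(t)|^4+\E\Big(\sum_{t<i\leq t'}v_i\Big)^2\leq K(t'-t)^2 .
\end{equation*}
By Kolmogorov's criterion both processes are tight. So every subsequence has a
further one along which they converge, jointly with $f_n$, to continuous processes
$Z$, $\Theta$, and $f$. The same bound gives the uniform integrability needed to
pass martingale identities to the limit. Since $f_n$ is $\calF_0$-measurable, $Z$
and $Z^2-\Theta$ are martingales for the filtration generated by the past of
$(Z,\Theta)$ and by \emph{all} of $f$. By Step 3, the slope of $\Theta$ lies in
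$[V_-,V_+]$. Conditionally on $f$, the martingale $Z$ is therefore almost surely
admissible, and $\E[f(Z_1)|f]\leq\calG(f)$. From \eqref{eq:fano}, \eqref{eq:link},
and Lemma \ref{lem:local},
\begin{equation*}
 \frac{k-C\E\tau}{n^{1/4}}\leq\frac{\E\At(\tau)}{n^{1/4}}
 \to\E f(Z_1)\leq\E\calG(f)=\kappa .
\end{equation*}

\emph{Achievability.}
We first discretize the control problem, in a standard way (cf.\ \cite{dns}). Let
$\gamma$ be standard normal. For a bounded Lipschitz function $g$, put
$g_J\defeq g$,
\begin{equation}
\label{eq:dp}
 g_{j-1}(z)\defeq\max_{v\in[V_-,V_+]}\E\,g_j\big(z+\gamma\sqrt{v/J}\big),
\end{equation}
and $\calG_J(g)\defeq g_0(0)$. Each $g_j$ inherits the bound and the Lipschitz
constant of $g$. We have
\begin{equation}
\label{eq:disc}
 \liminf_{J\to\infty}\calG_J(g)\geq\calG(g).
\end{equation}
To see this, write an admissible martingale as a stochastic integral against a
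Brownian motion, with integrand in $[\sqrt{V_-},\sqrt{V_+}]$
\cite[Thm 3.4.2]{ks}. On each interval $(\frac{j-1}J,\frac jJ]$, replace the
integrand by its average over the preceding interval, or by $\sqrt{V_-}$ if $j=1$.
The new terminal value $Z_1^J$ tends to $Z_1$ in $L^2$, and backward induction
gives $\E g(Z_1^J)\leq\calG_J(g)$. This proves \eqref{eq:disc}.

For a function $f$ and an integer $L$, define $f^{[L]}$ as follows: clip the values
$f(i/L)$, $|i|\leq L^2$, to $[-L,L]$, interpolate them linearly, and extend by
constants. This function is bounded by $L$ and is $2L^2$-Lipschitz. In the supremum
norm it depends continuously on $f$. For the Brownian limit $f$, dominated
convergence shows that $\eta_L\defeq(\E\|f-f^{[L]}\|_*^2)^{1/2}\to0$.

Fix $J$ and $L$, and run the zero-error version of the protocol with the following
rule. The encoder computes $g=f_n^{[L]}$ from the states. Before block $j$ of
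Phase 1, let $z\sqrt n$ be the noise accumulated so far. The encoder finds the
smallest maximizer $v$ in \eqref{eq:dp}, and chooses a mode whose variance is
nearest to $v$.

Given regular states and the earlier blocks, the noise in this block is a sum of
independent, bounded, centered variables with total variance $(v+o(1))n/J$. For
such sums divided by $\sqrt n$, the normal approximation is uniform over test
functions with a given bound and Lipschitz constant, also when the variance is
small. Applying it $J$ times, and then using Lemma \ref{lem:scheme} to replace
$N_1$ by $N$, we get
\begin{equation}
\label{eq:steer}
 \E f_n^{[L]}(N/\sqrt n)\geq\E\,\calG_J(f_n^{[L]})-o(1).
\end{equation}
The pairs $(f_n,N/\sqrt n)$ are tight. Let $(f,Z)$ be a subsequential limit. Then
$\E Z^2\leq K$, with $K$ independent of $J$ and $L$. By \eqref{eq:scheme},
$k-C\E\tau=\E\At(\tau)+\Ot(1)$. Along the subsequence, Lemma \ref{lem:local},
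\eqref{eq:scheme}, and \eqref{eq:steer} give
\begin{align*}
 \lim\frac{k-C\E\tau}{n^{1/4}}=\E f(Z)&\geq\E f^{[L]}(Z)-K\eta_L\\
 &\geq\E\,\calG_J(f^{[L]})-K\eta_L .
\end{align*}
By \eqref{eq:disc} and Fatou's lemma,
\begin{equation*}
 \liminf_{J\to\infty}\E\,\calG_J(f^{[L]})\geq\E\,\calG(f^{[L]})\geq\kappa-K\eta_L .
\end{equation*}
So the lower bound can be brought arbitrarily close to $\kappa$ by choosing $L$ and
then $J$ large. Almost every realization of the auxiliary randomness gives a
zero-error code. We choose one whose average length is at most the mean.

\emph{Positivity of $\kappa$.}
If $\sigma=0$, then $\kappa=0$. If $V_-=V_+$, every admissible $Z_1$ has the same
normal law, by L\'evy's theorem, and again $\kappa=0$. In general, let
$\gamma_\pm\sim\mathcal N(0,V_\pm)$, let $\gamma'_\pm$ be copies of them, all
independent of each other and of $B$, and put $G_\pm\defeq\E[B(\gamma_\pm)|B]$.
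Constant variances are admissible, so $\calG(B)\geq\max(G_-,G_+)$. The pair
$(G_-,G_+)$ is centered Gaussian. From $\E B(z)B(z')=\frac12(|z|+|z'|-|z-z'|)$ we
get
\begin{align*}
 \Var&(G_+-G_-)\\
 &=\E|\gamma_+-\gamma_-|-\tfrac12\E|\gamma_+-\gamma_+'|-\tfrac12\E|\gamma_--\gamma_-'|\\
 &=\pi^{-1/2}\big(\sqrt{2(V_-+V_+)}-\sqrt{V_-}-\sqrt{V_+}\big).
\end{align*}
Since $\E\max(G_-,G_+)=\sqrt{\Var(G_+-G_-)/(2\pi)}$, we obtain
\eqref{eq:kappalow}. Its right-hand side is positive when $\sigma>0$ and $V_-<V_+$.
\end{IEEEproof}

\begin{remark}
\label{rem:zero}
In \cite{kwt}, the zero-error capacity is defined as the supremum of
$\frac1\ell\log|\calM|$ over all zero-error codes, and is stated to equal $C$
whenever it is positive. If $\kappa>0$, this supremum is strictly larger than $C$.
The statement holds if the capacity is defined instead as
$\lim_{\ell\to\infty}\frac1\ell\log M^*(\ell,0)$. The two definitions usually agree
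because codes can be concatenated. Here the states that follow $\tau$ need not be
i.i.d., so the second of two concatenated codes may take longer than the first.
\myqed
\end{remark}

\begin{remark}
Both gains require knowledge of future states. The model $(\caus,\caus)$, with
causal state information at both ends, has the same Shannon capacity and the same
zero-error positivity conditions as $(\ncaus,\caus)$ \cite{kwt}. In that model
$\{\tau\geq t\}$ is independent of $S_t$, so $\E\At(\tau)=0$. Hence \eqref{eq:fano}
gives $\log M^*(\ell,0)\leq C\ell$ and
$(1-\epsilon)\log M^*(\ell,\epsilon)\leq C\ell+\log2$.
\myqed
\end{remark}

\section{Zero Error: Bounded-Length Codes}
\label{sec:bl}

Zero-error codes of bounded length were studied for DMCs by Han and Sato
\cite{hansato}. For channels with states, \cite[Thm 3]{kwt} gives the exact
conditions under which such codes can carry information. Under those conditions,
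bounding the length does not affect the fourth-root term.

\begin{theorem}
\label{thm:bl}
If a zero-error bounded-length code with two messages exists, then
\eqref{eq:mainzero} is attained by zero-error bounded-length codes.
\end{theorem}
\begin{IEEEproof}
The hypothesis implies \eqref{eq:pos}. By padding and repetition, it also provides
a zero-error code of some fixed length $n_0$ for any given message set. Take a code
from Theorem \ref{thm:zero}. If it has not stopped by time $b$, send the message
again with the fixed-length code. The average length grows by at most
$n_0\prob[\tau>b]$, which is less than one for large $b$.
\end{IEEEproof}

\begin{example}[Zero-error rates above the Shannon capacity]
Let $\calX=\mathbb Z_8\times\{\mathsf a,\mathsf b\}$ and $\calY=\mathbb Z_8$, with
two equiprobable states known to the decoder. The output is the first coordinate of
the input plus a noise symbol. In state $s_0$ the noise symbol is zero. In state
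$s_1$ it is uniform on $\{0,1,2,3\}$ for inputs labeled $\mathsf a$, and has law
$(\frac12,\frac18,\frac18,\frac18,\frac18)$ on $\{0,\ldots,4\}$ for inputs labeled
$\mathsf b$.

We compute in bits. Both noise laws have entropy $2$, so $c(s_0)=3$, $c(s_1)=1$,
$C=2$, and $\sigma=1$. A uniform first coordinate achieves capacity with either
label. In state $s_1$, the information density is identically $1$ under
$\mathsf a$, and is equally likely to be $0$ or $2$ under $\mathsf b$. Hence
$V_-=0$ and $V_+=\frac12$, and \eqref{eq:kappalow} gives $\kappa>0.114$. The inputs
$(0,\mathsf a)$ and $(4,\mathsf a)$ are never confused, so Theorem \ref{thm:bl}
applies. For every sufficiently large $\ell$, there is thus a zero-error
bounded-length code with
\begin{equation*}
 \log_2|\calM|\geq2\ell+0.11\,\ell^{1/4}.
\end{equation*}
With causal state information only, $\log_2|\calM|\leq2\ell$ for every zero-error
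code.
\myqed
\end{example}

\section{Concluding Remarks and Further Work}

With non-causal state information, the size of a VLF code is governed by the sum
$A(\tau)$ of the values of the states it uses. The mean of this sum can exceed
$C\E\tau$. We have determined the largest usable excess on the scale $\sqrt\ell$
when errors are allowed, and on the scale $\ell^{1/4}$ when they are not. The
following questions remain.
\begin{itemize}
\item When $\kappa=0$ and \eqref{eq:pos} holds, what is the true order of
$\log M^*(\ell,0)-C\ell$? Theorem \ref{thm:zero} shows only that it is
$o(\ell^{1/4})$.
\item Does $\E\,\calG(B)$ have a closed form, at least for $V_-=0$?
\item How much of either gain survives if the encoder sees only $o(\ell)$ states
ahead?
\end{itemize}

\appendices

\section{Proof of Lemma \ref{lem:dual}}
\label{app:dual}

The objective in \eqref{eq:C}, evaluated at an ensemble $\mu$, is
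\begin{equation*}
 \mathsf I(\mu)\defeq H(\bar\nu W)-\int\big(H(\nu W)+D(\nu_S\|Q)\big)\,\mathrm d\mu .
\end{equation*}
Let $\mu^*$ be optimal, with output law $R$. Some ensemble reaches every output
letter. If $R$ had a zero, mixing a little of that ensemble into $\mu^*$ would
increase $\mathsf I$, since entropy has infinite slope at zero. So $R>0$.
Differentiating $\mathsf I$ at $\mu^*$ in the direction of any ensemble $\mu$ gives
\begin{equation*}
 \int\big(D(\nu W\|R)-D(\nu_S\|Q)\big)\,\mathrm d\mu\leq C,
\end{equation*}
with equality for $\mu=\mu^*$. The maximum of this integral over the probability
measures on $\calP$ with $\bar\nu_S=q$ is a finite concave function of $q$, equal
to $C$ at the interior point $Q$. Let $q\mapsto\sum_sq(s)c(s)$ support it there.
Taking $\mu$ to be a point mass gives $d\geq0$.

\emph{(a)} For every ensemble,
\begin{equation*}
 C-\mathsf I(\mu)=\int d(\nu)\,\mathrm d\mu+D(\bar\nu W\|R).
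\end{equation*}

\emph{(b)} If the support of $\nu'$ is contained in that of $\nu$, then
\begin{multline}
\label{eq:expand}
 d(\nu')=\sum_{s,x}\nu'(s,x)g(s,x)\\
 +D(\nu'_S\|\nu_S)-D(\nu'W\|\nu W),
\end{multline}
where
\begin{equation*}
 g(s,x)\defeq c(s)+\log\frac{\nu_S(s)}{Q(s)}-\sum_yW(y|x,s)\log\frac{\nu W(y)}{R(y)} .
\end{equation*}
The two divergences are of second order in $\nu'-\nu$. If $d(\nu)=0$, then $\nu$
minimizes $d$, so $g$ is constant on the support of $\nu$. The constant is
$d(\nu)=0$, which is the assertion.

\emph{(c)} Let $w_0$ be the smallest positive entry of $W$. If $W(y|x,s)>0$, then
$\nu W(y)\geq w_0\nu(s,x)$. Hence
\begin{equation}
\label{eq:logbound}
 \|\xi_\nu\|_{s,x}\leq K+\log\frac1{\nu(s,x)} .
\end{equation}
This gives the moment bound. The contribution of $(s,x)$ to $V(\nu)$ is continuous
where $\nu(s,x)>0$, and by \eqref{eq:logbound} it tends to zero with $\nu(s,x)$. So
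$V$ is continuous.

\emph{(d)} The triples $(\lambda,\nu,\nu')$ in question form a compact set. Both
$\nu(s,x)$ and $\nu'(s,x)$ are at least $\lambda\nu'(s,x)$, so the argument in (c)
shows that the left-hand side is continuous on this set. It suffices to prove that
it vanishes whenever $d(\nu)+\lambda d(\nu')=0$. For then the latter function has a
positive minimum on the compact subset where the left-hand side is at least $\eta$.

Let $\lambda>0$ and $d(\nu)=d(\nu')=0$. By (b), the first sum in \eqref{eq:expand}
vanishes. Apply \eqref{eq:expand} to a law obtained from $\nu$ by moving mass
between two points $(s,x)$ and $(s,x')$ of its support. The state marginal does not
change, so $d\geq0$ forces $W(\cdot|x,s)=W(\cdot|x',s)$. Call this common row
$W_s$. Now $d(\nu')=0$ says that data processing through the channel $s\mapsto W_s$
holds with equality for $\nu'_S$ and $\nu_S$. The two posterior laws of the state
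given the output therefore coincide. That is,
\begin{equation*}
 \frac{\nu'W(y)}{\nu W(y)}=\frac{\nu'_S(s)}{\nu_S(s)}
 \quad\text{whenever }\nu'_S(s)W_s(y)>0 .
\end{equation*}
The right-hand side does not depend on $y$, so its logarithm is removed by the
centering in the definition of $\xi$. Hence $\xi_{\nu'}=\xi_\nu$ wherever
$\xi_{\nu'}$ is defined.
\hfill\IEEEQED

\section{Proofs of Lemmas \ref{lem:max} and \ref{lem:local}}
\label{app:walk}

\begin{IEEEproof}[Proof of Lemma \ref{lem:max}]
The increments of $\At$ are i.i.d., bounded, and centered. Apply Doob's inequality
forwards and backwards from $t_0$. For $j\geq0$, the maximum of
$|\At(t)-\At(t_0)|$ over $|t-t_0|\leq2^jw$ then has $L^6$ norm at most
$K\sqrt{2^jw}$. Hence
\begin{equation*}
 \Xi\defeq\sup_t\frac{|\At(t)-\At(t_0)|}{\sqrt w\,(1+|t-t_0|/w)^{2/3}}
\end{equation*}
satisfies $\|\Xi\|_{L^6}\leq K\sum_{j\geq0}2^{j/2-2j/3}<\infty$. By H\"older's
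inequality, the norm to be bounded is at most
$\sqrt w\,\|\Xi\|_{L^6}\,(1+\E|\theta-t_0|/w)^{2/3}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:local}]
Put
\begin{equation*}
 B_n(u)\defeq\frac{\At(n+u\sqrt n)-\At(n)}{n^{1/4}},\qquad
 G_n\defeq\frac{T_n-n}{\sqrt n}.
\end{equation*}
By Donsker's theorem, $B_n\Rightarrow\sigma B$. The variable $G_n$ differs by
$o(1)$ in probability from $-\At(\lfloor n-n^{2/3}\rfloor)/(C\sqrt n)$. For large
$n$, the latter is independent of the restriction of $B_n$ to any fixed compact
set. Thus $(B_n,G_n)\Rightarrow(\sigma B,G)$, with $G$ normal and independent of
$B$. Since $f_n(z)=B_n(G_n-z/C)-B_n(G_n)$, the first assertion follows from the
stationarity of Brownian increments and Brownian scaling.

By Lemma \ref{lem:max}, both $B_n(G_n)$ and $n^{-1/4}(\At(\tau)-\At(n))$ are
uniformly integrable. In particular,
\begin{equation*}
 n^{-1/4}\E\At(T_n)=\E B_n(G_n)\to\sigma\,\E B(G)=0 .
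\end{equation*}
Put $Z_n\defeq C(T_n-\tau)/\sqrt n$. Then
\begin{equation*}
 \sqrt n\,Z_n=k-A(\tau)+\At(\tau)-\At(n)+O(1),
\end{equation*}
so $(f_n,Z_n)\Rightarrow(f,Z)$. Consequently
\begin{equation*}
 n^{-1/4}\big(\At(\tau)-\At(T_n)\big)=f_n(Z_n)\Rightarrow f(Z).
\end{equation*}
These variables are uniformly integrable, so their means converge as well.
\end{IEEEproof}

\end{document}
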